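# Optimal Use of the CISPRT Messages in Distributed Sequential Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Consensus-Innovation Sequential Probability Ratio Test (CISPRT), a sensor compares its current consensus statistic with two thresholds and ignores the rest of what it has heard. We ask how quickly it could decide from the same messages. For Gaussian data on any network, we determine to within one time step the limiting excess of the optimal expected sample size over Wald's bound. The answer is a closed formula involving a matrix geometric mean. On transitive networks of bounded degree, the fraction of the network's information that reaches a sensor by time $t$ is comparable to the probability that two random walks have intersected by time $t$. This gives the order of the optimal excess uniformly in the number $N$ of sensors, the signal strength and the error level. On bounded-degree expanders the limiting excess has order $\sqrt N$. A scalar smoothing filter attains this order, and no doubly stochastic weights can improve it.

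**Keywords:** CISPRT, distributed detection, intersection time, matrix geometric mean, sequential detection.

## I. Introduction

In a network without a fusion center, each sensor must choose between two hypotheses using its own data and what its neighbors tell it. The benchmark is Wald's Sequential Probability Ratio Test (SPRT) [1] applied to the pooled data. A distributed counterpart is the CISPRT of Sahu and Kar [2], which is related to running consensus [3]. Each sensor adds its new log-likelihood ratio to its statistic, averages with its neighbors, and stops when the result leaves an interval.

Let $\mathcal M$ be Wald's lower bound on the expected sample size, and let $r$ be the second largest eigenvalue modulus of the averaging matrix. Sahu and Kar bounded the limiting ratio of the CISPRT's expected sample size to $\mathcal M$ by $\frac{10}{7}(Nr^2+1)$. Liu and Mei [4] sharpened the finite-sample analysis and obtained the limit $Nr^2+1$ for their thresholds. Li and Wang [5] showed that, on a fixed network, suitable thresholds keep the additive excess bounded as the error probabilities vanish. Huang and Wang [6] bounded the analogous delay for fixed-sample tests. If messages are unrestricted, raw samples can be relayed [5], and Carpentiero, Scala, Matta and Sayed [7] identified the unavoidable delay with a mean graph distance.

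These works either threshold the current consensus statistic or change the messages. However, that statistic is in general neither a log-likelihood ratio nor sufficient for what the sensor has seen. This suggests a question that does not seem to have been asked: *if the CISPRT messages are left unchanged, what is the best sequential test a sensor can run?*

We give four results.

1. For every network, we find the optimal limiting excess over $\mathcal M$ to within one time step (Theorem 1).
2. We prove a $\sqrt N$ lower bound for all decision rules and all doubly stochastic weights, including time-varying ones (Theorem 2). On bounded-degree expanders, the distance bound of [7] is only $O(\log N)$.
3. On transitive networks, we express the optimal excess through intersections of random walks, uniformly in $N$ (Theorem 3). The regime $N\to\infty$ was singled out as open in [4].
4. We give a smoothed CISPRT whose non-asymptotic guarantee has an additive network term of about $r\sqrt N/(1-r)$, in place of the factor $Nr^2+1$ (Theorem 4). On expanders it can beat the original rule by an unbounded factor, however the original thresholds are chosen.

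Several ingredients come from elsewhere. Sundaram and Hadjicostis [8] used a node's history to recover a static average. The description of a node's observations as a Gaussian projection appears in the privacy analysis of gossip [9]. The intersection estimates are due to Peres, Sauerwald, Sousi and Stauffer [10]. Our smoother is the Kalman filter for a random walk in white noise, whose steady-state form goes back to Muth [11].

Section II gives the formulation and background. Section III states the results, Section IV gives examples, and Section V proves the theorems. Section VI concludes.

## II. Preliminaries and Background

### A. The Detection Problem and the CISPRT

There are $N\ge2$ sensors on a connected graph, and $\Omega_i$ is the neighborhood of sensor $i$. The observations $y_j(t)$ are independent, with law $N(-\mu,\sigma^2)$ under $H_0$ and $N(\mu,\sigma^2)$ under $H_1$. Put $m=2\mu^2/\sigma^2$. The log-likelihood ratios $\eta_j(t)=2\mu y_j(t)/\sigma^2$ are $N(-m,2m)$ under $H_0$ and $N(m,2m)$ under $H_1$. The centralized statistic is $S_c(t)=\sum_{s\le t}\mathbf 1^T\eta(s)$.

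A test $(T,\delta)$ must stop almost surely and satisfy
$$P_0(\delta=1)\le\alpha,\qquad P_1(\delta=0)\le\beta, \tag{1}$$
where $0<\alpha,\beta<1/2$. Wald's lower bound on $E_1T$ is
$$\mathcal M=\frac1{Nm}\Big[(1-\beta)\log\frac{1-\beta}{\alpha}+\beta\log\frac{\beta}{1-\alpha}\Big].$$

**Assumption 1.** *The weight matrix $W$ is symmetric and stochastic, its off-diagonal entries are positive exactly on the edges, and $r=\|W-J\|<1$, where $J=\mathbf 1\mathbf 1^T/N$.*

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ be the eigenvalues of $W$, with orthonormal eigenvectors $\phi_k$. Put $t_{\rm rel}=1/(1-\lambda_2)$. The CISPRT recursion is
$$X(t)=S(t-1)+\eta(t),\qquad S(t)=WX(t),\qquad S(0)=0. \tag{2}$$
Sensor $i$ decides at the first time $T_i$ at which $S_i(t)\notin[\gamma^l,\gamma^h]$, according to the side of exit. As in [5], sensors continue to run (2) after deciding. Each sensor's test can therefore be optimized separately, and we fix $i$ throughout.

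### B. Tests Based on the Message History

A *view* is a subspace $\mathcal V\subseteq\mathbb R^N$ that is not orthogonal to $\mathbf 1$. A test with view $\mathcal V$ may use, at time $t$, independent randomization and
$$\mathcal F_t=\sigma\{v^TX(s):v\in\mathcal V,\ s\le t\}.$$
Let $n_{\mathcal V}$ be the infimum of $E_1T$ over such tests satisfying (1).

With $B_i=\Omega_i\cup\{i\}$, three views are of particular interest.

- $\mathcal V_{\rm own}=\operatorname{span}\{We_i\}$ reveals the history of $S_i$.
- $\mathcal V_{\rm msg}=\operatorname{span}\{e_j:j\in B_i\}$ is exactly what sensor $i$ knows when each neighbor transmits $X_j(t)$.
- $\mathcal V_{\rm all}=\operatorname{span}\{e_j,We_j:j\in B_i\}$ reveals the histories of $S_j$ and $\eta_j$ for all $j\in B_i$.

We call $\mathcal V$ *local* if $\mathcal V_{\rm own}\subseteq\mathcal V\subseteq\mathcal V_{\rm all}$. If neighbors transmit $S_j(t-1)$ and $\eta_j(t)$ separately, the sensor has the view $\mathcal V_{\rm all}$ with a lag of at most one step. Its optimal expected sample size then lies between $n_{\mathcal V_{\rm all}}$ and $n_{\mathcal V_{\rm all}}+1$.

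Write the Kullback-Leibler divergence of $P_1$ from $P_0$ on $\mathcal F_t$ as $Nm\,\tau(t)$, and put
$$D(t)=t-\tau(t).$$
A fusion center has divergence $Nmt$, so $D(t)$ is the number of steps by which the view lags behind it.

### C. Matrix Geometric Means and Random Walk Intersections

The geometric mean of positive definite matrices $A$ and $A'$ is
$$A\#A'=A^{1/2}(A^{-1/2}A'A^{-1/2})^{1/2}A^{1/2}.$$
The matrix $\Gamma=A\#A'$ is positive definite and satisfies $\Gamma A^{-1}\Gamma=A'$. By Cauchy-Schwarz,
$$x^T\Gamma x\le(x^TAx)^{1/2}(x^TA'x)^{1/2}. \tag{3}$$
The mean extends to positive semidefinite matrices, is monotone in each argument, and satisfies $A\#A=A$; see [12, Ch. 4].

Call $W$ *lazy* if all $w_{jj}\ge1/2$. Call it *transitive* if the permutations preserving it act transitively on the sensors. Two independent walks with transition matrix $W$ have *intersected by time $t$* if the sets of vertices they visit at times $0,\dots,t$ overlap. Let $p(t)$ be the probability of this event when the starting points are independent and uniform. Let $t_I$ be the expected first intersection time, maximized over starting points.

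For symmetric, lazy, transitive $W$, Proposition 3.4 and Theorem 1.5 of [10] (arXiv numbering) state that
$$\frac{(t+1)^2}{4N\|g_t\|^2}\le p(t)\le\frac{2^7(t+1)^2}{N\|g_t\|^2},\qquad\text{where } g_t=\sum_{s=0}^tW^se_i, \tag{4}$$
and that, up to universal constant factors,
$$t_I\asymp\sqrt{Q_*},\qquad\text{where } Q_*=\sum_{k\ge2}(1-\lambda_k)^{-2}. \tag{5}$$

## III. Optimal Tests Based on the CISPRT Messages

Let the columns of $Z$ be an orthonormal basis of $\mathcal V^\perp$, and define
$$u=Z^T\mathbf 1,\qquad A_\pm=Z^T(I\pm W)^2Z,\qquad A_0=Z^T(I-W^2)Z.$$
Both $A_+$ and $A_-$ are positive definite, since $r<1$ and $\mathbf 1\notin\mathcal V^\perp$. Put
$$\boxed{D=\frac2N\,u^T\big(A_0+A_+\#A_-\big)^{-1}u,} \tag{6}$$
with $D=0$ if $\mathcal V=\mathbb R^N$. This number does not depend on $m$, $\alpha$ or $\beta$.

**Theorem 1.** *For every view, $D(t)$ increases to $D$. For all $m,\alpha,\beta$ and every integer $t\ge0$,*
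$$\Big(1-\beta-\frac{Nm\,\tau(t)+\log2}{\log(1/\alpha)}\Big)D(t+1)\ \le\ n_{\mathcal V}-\mathcal M\ \le\ D+1. \tag{7}$$
*In particular,*
$$D\le\liminf_{\alpha,\beta\to0}(n_{\mathcal V}-\mathcal M)\le\limsup_{\alpha,\beta\to0}(n_{\mathcal V}-\mathcal M)\le D+1.$$

The theorems are proved in Section V. The following corollary evaluates (6) to within $t_{\rm rel}$, which is bounded on expanders.

**Corollary 1.** *Let $Q=u^TA_-^{-1}u/N$. Then*
$$\sqrt{Q+t_{\rm rel}^2}-t_{\rm rel}\le D\le\sqrt Q. \tag{8}$$
*For the view $\mathcal V_{\rm own}$, the number $Q$ equals*
$$Q_i=N\sum_{k\ge2}\frac{\phi_k(i)^2\lambda_k^2}{(1-\lambda_k)^2}.$$

*Proof of Corollary 1:* If $u=0$, then (8) is trivial, so assume $u\ne0$. Cauchy-Schwarz gives $uu^T\preceq NQA_-$. Since $u^Tx=\frac12\mathbf 1^T(I+W)Zx$, it also gives $uu^T\preceq\frac N4A_+$. By monotonicity of the mean,
$$uu^T\preceq\tfrac12N\sqrt Q\,(A_+\#A_-).$$
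As $A_0\succeq0$, the upper bound follows.

For the lower bound, take $x=A_-^{-1}u/Q$ and $v=Zx$. Then $\mathbf 1^Tv=N$ and $\|(I-W)v\|^2=N/Q$. The spectral theorem gives $\|v\|^2\le N+t_{\rm rel}^2N/Q$ and $x^TA_0x\le2t_{\rm rel}N/Q$. By (3),
$$x^T(A_0+A_+\#A_-)x\le\frac{2N}Q\Big(t_{\rm rel}+\sqrt{Q+t_{\rm rel}^2}\Big).$$
By Cauchy-Schwarz, $D$ is at least $2(u^Tx)^2/N=2N$ divided by the left side. This gives the lower bound.

Finally, $Q$ is the maximum of $(\mathbf 1^Tv)^2/(N\|(I-W)v\|^2)$ over nonzero $v\in\mathcal V^\perp$. The vectors of $\mathcal V_{\rm own}^\perp$ are $v'-(Wv')_i\mathbf 1$ with $v'\perp\mathbf 1$. Hence $Q=N\max_{v'}(Wv')_i^2/\|(I-W)v'\|^2=Q_i$. □

The next theorem shows that redesigning the weights cannot remove the delay.

**Theorem 2.** *Replace $W$ in (2) by any deterministic sequence of doubly stochastic matrices, not necessarily symmetric. Let $1\le|B|\le N/2$ and $\alpha=\beta\le1/16$. Every test that satisfies (1) and is based on the histories of $X_j$, $j\in B$, has*
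$$E_1T\ge\mathcal M+\frac1{150}\min\Big\{\mathcal M,\sqrt{N/|B|}\Big\}.$$

Taking $B$ to be the ball of radius two around $i$ covers every local view. If all degrees are at most $\Delta$, this ball has at most $1+\Delta^2$ sensors.

On transitive networks we can describe the information at every time. Put
$$t_{\mathcal M}=\min\{t\ge1:t\,p(t)\ge\mathcal M\}.$$

**Theorem 3.** *Suppose that $W$ is lazy and transitive, that its positive entries are at least $w$, and that $N\ge6/w^2$. Then the following hold for every local view, with constants in $\asymp$ depending only on $w$.*

*(i) For all $t\ge1$,*
$$2^{-9}p(t)\le\frac{\tau(t)}t\le36w^{-4}p(t).$$

*(ii) $D\asymp t_I$.*

*(iii) For all $m>0$ and all $\alpha=\beta\le1/16$,*
$$n_{\mathcal V}-\mathcal M\asymp\min\{t_{\mathcal M},t_I\}. \tag{9}$$

Note that $t_{\mathcal M}\ge\mathcal M$. So along any sequence of such problems with $w$ fixed, $n_{\mathcal V}/\mathcal M\to1$ if and only if $\mathcal M/t_I\to\infty$. Also, the history of $S_i$ alone achieves the same order of excess as everything the sensor hears.

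The test behind Theorem 1 is randomized and requires knowledge of $W$. We now give a simple deterministic alternative. Choose $q>0$ with
$$q\ge\bar Q_i:=N\sum_{k\ge2}\frac{\phi_k(i)^2\lambda_k^2}{(1-|\lambda_k|)^2}.$$
We always have $\bar Q_i\le Nr^2/(1-r)^2$, and $\bar Q_i=Q_i$ when $W$ is lazy. Starting from $a_0=Y(0)=0$, let
$$\kappa_t=\frac{1+a_{t-1}}{1+a_{t-1}+q},\qquad a_t=q\kappa_t,\qquad Y(t)=(1-\kappa_t)Y(t-1)+\kappa_tNS_i(t). \tag{10}$$
The *smoothed CISPRT* stops when $Y(t)$ leaves $(-\log(2/\beta),\log(2/\alpha))$ and decides according to the side of exit.

**Theorem 4.** *For every network and all $m,\alpha,\beta$, the smoothed CISPRT satisfies (1) and*
$$E_1T\le\frac{\log(2/\alpha)+1}{Nm}+\sqrt q+\frac{q^{1/4}}{\sqrt{\pi Nm}}+1. \tag{11}$$

A factor of order $r\sqrt N/(1-r)$ also occurs in [6, Theorem 4], for fixed-sample tests with bounded log-likelihood ratios. That hypothesis excludes Gaussian data, for which the unsmoothed rule can be much slower, as we now show.

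**Corollary 2.** *Let $N\to\infty$ along networks with degrees at most $\Delta$ and $r\le r_0<1$. Let $m$ and $\alpha=\beta=\epsilon$ vary with $N$ so that $\log(1/\epsilon)/\log N\to\infty$.*

*(a) If $\mathcal M=O(\sqrt N)$, then $\liminf n_{\mathcal V}/\mathcal M>1$ for local views.*

*(b) If $\mathcal M/\sqrt N\to\infty$, the smoothed CISPRT with $q=N/(1-r_0)^2$ has $E_1T/\mathcal M\to1$.*

*(c) If $\mathcal M/\sqrt N\to\infty$ and $\mathcal M/N\to0$, the original CISPRT has $E_1T_i/\mathcal M\to\infty$ for all thresholds satisfying (1).*

*Proof of Corollary 2:* Part (a) follows from Theorem 2. Part (b) follows from (11), since $Nm\mathcal M\sim\log(1/\epsilon)\to\infty$ and $q^{1/4}/\sqrt{Nm}\le\sqrt q+1/(Nm)$.

For (c), the variance of $S_i(1)$ is $2m\sum_jw_{ij}^2\ge2m/(\Delta+1)$. The requirement $P_0(S_i(1)>\gamma^h)\le\epsilon$ therefore forces
$$\gamma^h/m\ge(2+o(1))\sqrt{N\mathcal M/(\Delta+1)}.$$
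Let $t=\lfloor\frac12\sqrt{N\mathcal M/(\Delta+1)}\rfloor$. For large $N$ we have $t\le N$ and $\gamma^h\ge2mt$.

For $s\le t$, under $P_1$, the statistic $S_i(s)$ has mean $ms$ and variance
$$2m\sum_{j=1}^s\|W^je_i\|^2\le2m\Big(\frac sN+\frac{r^2}{1-r^2}\Big)\le\frac{2m}{1-r_0^2}.$$
Hence $P_1(T_i\le t)\le\epsilon+N\exp(-(1-r_0^2)mt^2/4)$. This tends to zero because $mt^2\asymp\log(1/\epsilon)$. Thus $E_1T_i\ge(1-o(1))t$, and $t/\mathcal M\to\infty$. □

## IV. Examples

The values in this section come from the formulas above; no simulation is involved.

*Tori.* For the lazy simple random walk on the $d$-dimensional torus with $N$ vertices, the standard estimate is $(W^s)_{ii}\asymp(s+1)^{-d/2}+1/N$. Insert this in $\|g_t\|^2=\sum_{s,s'\le t}(W^{s+s'})_{ii}$ and apply (4), (5) and (9). The result is Table I, in which $K=N\mathcal M\ge2$ is Wald's bound for an isolated sensor. The critical dimension is four.

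| Dimension | Order of $D$ | Order of $n_{\mathcal V}-\mathcal M$ |
|---|---|---|
| $d=1,2,3$ | $N^{2/d}$ | $\min\{K^{2/(d+2)},\,N^{2/d}\}$ |
| $d=4$ | $(N\log N)^{1/2}$ | $\min\{(K\log K)^{1/3},\,(N\log N)^{1/2}\}$ |
| $d\ge5$ | $N^{1/2}$ | $\min\{K^{1/3},\,N^{1/2}\}$ |

TABLE I: Optimal excess for local views on tori. Constants depend only on $d$.

*A hypercube.* Take the 10-dimensional hypercube, so $N=1024$, with the weights recommended in [4, Corollary 2]. All positive weights equal $1/11$. The eigenvalues are $1-2k/11$ with multiplicities $\binom{10}k$. Thus $Q_i\approx468.8$, $\bar Q_i\approx556.8$ and $t_{\rm rel}=5.5$. For $\mathcal V_{\rm own}$, (8) gives $16.8\le D\le21.7$.

If $Nm=0.1$ and $\alpha=\beta=10^{-3}$, then $\mathcal M\approx68.9$. Theorem 1 guarantees an expected sample size below $92$, and the smoothed CISPRT guarantees one below $120$. For comparison, $Nr^2+1\approx686$ on this network.

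## V. Proofs of the Theorems

### A. The Information in a View

Everything in this subsection also holds for the time-varying weights of Theorem 2, with $W$ read as the matrix used at the relevant step.

For an array $\psi=(\psi_1,\dots,\psi_t)$ of vectors in $\mathbb R^N$, set $\psi_0=0$ and
$$(\partial\psi)_s=\psi_s-W\psi_{s-1}.$$
Call $\psi$ *hidden* if every $\psi_s$ lies in $\mathcal V^\perp$. Arrays carry the Euclidean inner product, and $\mathbf 1_t$ denotes the all-ones array.

**Lemma 1.** *With extrema taken over hidden arrays, and $0/0=0$,*
$$N\tau(t)=\min_\psi\|\mathbf 1_t-\partial\psi\|^2,\qquad ND(t)=\max_\psi\frac{(\mathbf 1^T\psi_t)^2}{\|\partial\psi\|^2}. \tag{12}$$
*Both $\tau(t)$ and $D(t)$ are nondecreasing. Let $\ell(t)$ be the log-likelihood ratio on $\mathcal F_t$. Then $\ell(t)-\ell(t-1)$ is independent of $\mathcal F_{t-1}$ and Gaussian, with variance $2Nm(\tau(t)-\tau(t-1))$. Its mean is half its variance under $P_1$, and minus half its variance under $P_0$.*

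*Proof:* The map $\partial$ is invertible, and $\eta=\partial X$ by (2). So $\mathcal F_t$ reveals $\eta$ exactly modulo the subspace $\mathcal K_t=\{\partial\psi:\psi\text{ hidden}\}$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal K_t^\perp$. Since $\eta\sim N(\pm m\mathbf 1_t,2mI)$,
$$\ell(t)=\langle\Pi_t\mathbf 1_t,\eta\rangle,\qquad N\tau(t)=\|\Pi_t\mathbf 1_t\|^2. \tag{13}$$
This gives the first formula in (12).

By Pythagoras, $ND(t)$ is the squared norm of the projection of $\mathbf 1_t$ onto $\mathcal K_t$. Since $\mathbf 1^TW=\mathbf 1^T$, the sum $\langle\mathbf 1_t,\partial\psi\rangle$ telescopes to $\mathbf 1^T\psi_t$. This gives the second formula.

The space $\mathcal K_t^\perp$ consists of the coefficient arrays of the linear statistics observable at time $t$. After padding with zeros, these spaces increase with $t$. Thus the increment of $\Pi_t\mathbf 1_t$ is the projection of $\mathbf 1_t$ onto the orthogonal complement of $\mathcal K_{t-1}^\perp$ in $\mathcal K_t^\perp$. This proves the claims about $\ell$ and the monotonicity of $\tau$.

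For constant $W$, prepending a zero vector to a hidden array shows that $D(t+1)\ge D(t)$. This last step is the one exception to the remark opening this subsection: monotonicity of $D$ is claimed only for constant $W$. □

To cover time-varying weights as well, put $\underline D(t)=\inf_{s\ge t}D(s)$. For constant $W$ we have $\underline D(t)=D(t)$.

**Lemma 2.** *Let $x\ge0$. Suppose $v\in\mathcal V^\perp$ satisfies $\mathbf 1^Tv\ge N/2$ and $\|v\|+x\|(I-W)v\|\le2\sqrt N$. Then $\underline D(t)\ge\min\{t,x\}/16$ for all $t\ge1$.*

*Proof:* Let $k=\min\{t,\lfloor x\rfloor+1\}$ and take $\psi_s=(s-t+k)^+v$. The only possibly nonzero entries of $\partial\psi$ are $v+(j-1)(I-W)v$ for $1\le j\le k$. So $\|\partial\psi\|^2\le4Nk$, while $\mathbf 1^T\psi_t\ge kN/2$. By (12), $D(t)\ge k/16\ge\min\{t,x\}/16$. The last bound is nondecreasing in $t$, so it also holds for $\underline D(t)$. □

**Lemma 3.** *The lower bound in (7) holds with $\underline D(t+1)$ in place of $D(t+1)$. In particular, if $\alpha=\beta\le1/16$ and $\tau(t)\le\mathcal M/4$, then*
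$$n_{\mathcal V}\ge\mathcal M+\tfrac7{16}\underline D(t+1). \tag{14}$$

*Proof:* Consider a test with $E_1T<\infty$. Under $P_1$, the process $\ell(t)-Nm\tau(t)$ is a martingale with predictable quadratic variation $2Nm\tau(t)\le2Nmt$. Optional stopping gives $E_1\ell(T)=Nm\,E_1\tau(T)$. The data-processing inequality applied to $\delta$ gives $E_1\ell(T)\ge Nm\mathcal M$. Therefore
$$E_1T=E_1\tau(T)+E_1D(T)\ge\mathcal M+\underline D(t+1)P_1(T>t).$$

Data processing at time $t$, applied to the event $\{T\le t,\delta=1\}$, gives
$$Nm\,\tau(t)\ge P_1(T\le t,\delta=1)\log(1/\alpha)-\log2.$$
Together with $P_1(\delta=0)\le\beta$, this yields the required lower bound on $P_1(T>t)$.

For (14), note that $Nm\mathcal M\le\log(1/\alpha)$. So the factor in (7) is at least $1-\frac1{16}-\frac14-\frac14=\frac7{16}$. □

### B. Proof of Theorem 1

*The limit of $D(t)$.* If $\mathcal V=\mathbb R^N$, then $D(t)=0$ by (12). Otherwise put
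$$\Gamma=A_+\#A_-,\qquad R=\tfrac12(A_0+\Gamma),\qquad C=A_+^{-1}\Gamma.$$
Write a hidden array as $\psi_s=Zx_s$. For fixed $s$, let $a=x_s-x_{s-1}$ and $b=x_s+x_{s-1}$. Then
$$2(\partial\psi)_s=(I+W)Za+(I-W)Zb.$$
Using the symmetry of $W$ and the identity $\Gamma A_+^{-1}\Gamma=A_-$, we complete the square:
$$
\begin{aligned}
4\|(\partial\psi)_s\|^2&=a^TA_+a+b^TA_-b+2a^TA_0b\\
&=(a-Cb)^TA_+(a-Cb)+4\big(x_s^TRx_s-x_{s-1}^TRx_{s-1}\big).
\end{aligned}\tag{15}
$$
Summing over $s$ gives $\|\partial\psi\|^2\ge x_t^TRx_t$. Since $\mathbf 1^T\psi_t=u^Tx_t$, (12) and Cauchy-Schwarz yield
$$D(t)\le u^TR^{-1}u/N=D.$$

For the converse, $C$ is similar to a positive definite matrix, so $F=(I+C)^{-1}(I-C)$ has spectral radius less than one. Take $x=R^{-1}u$ and $x_s=F^{t-s}x$ for $1\le s\le t$. Then $a=Cb$ at every step $s\ge2$, and (15) gives
$$\|\partial\psi\|^2=x^TRx-x_1^TRx_1+\|x_1\|^2\longrightarrow x^TRx\qquad(t\to\infty).$$
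Hence $D(t)\uparrow D$.

*The sample size.* The lower bound in (7) is Lemma 3.

For the upper bound, let the sensor join the points $(\tau(t),\ell(t))$ by independent Brownian bridges with variance parameter $2Nm$. It can do so without knowing the hypothesis. By Lemma 1, the result is a Brownian motion with variance parameter $2Nm$ and drift $\pm Nm$. At time $t$ the sensor knows this path on $[0,\tau(t)]$.

Let $\theta$ be the exit time of the path from
$$\Big(\log\frac\beta{1-\alpha},\ \log\frac{1-\beta}\alpha\Big).$$
There is no overshoot, so Wald's formulas are exact [13, Ch. III]. The side of exit has error probabilities $\alpha$ and $\beta$, and $E_1\theta=\mathcal M$. The sensor announces that side at time
$$T=\min\{t:\tau(t)\ge\theta\}. \tag{16}$$
Since $\tau(t)\ge t-D$, we have $T\le\theta+D+1$. This proves (7). The last assertion follows by letting $\alpha,\beta\to0$ and then $t\to\infty$. □

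### C. Proof of Theorem 2

The view is $\operatorname{span}\{e_j:j\in B\}$. Let $\chi$ be the indicator vector of $B$, and take $v=\mathbf 1-\chi$. For doubly stochastic $W$, the vectors $\chi$ and $W\chi$ are nonnegative and have squared norm at most $|B|$. Thus
$$\|(I-W)v\|^2=\|\chi-W\chi\|^2\le2|B|,$$
and Lemma 2 applies with $x=\sqrt{N/(2|B|)}$.

Since $\tau(t)\le t$, we may use (14) with $t=\lfloor\mathcal M/4\rfloor$. We obtain
$$E_1T-\mathcal M\ge\frac7{256}\min\Big\{\frac{\mathcal M}4,x\Big\}\ge\frac1{150}\min\Big\{\mathcal M,\sqrt{N/|B|}\Big\}.\qquad\square$$

### D. Proof of Theorem 3

Laziness gives $0\preceq W\preceq I$ and $w\le1/2$. Let $B$ be the ball of radius two around $i$. Every vector that vanishes on $B$ lies in $\mathcal V^\perp$. The following lemma produces such vectors.

**Lemma 4.** *Let $\Phi$ be a real function of the matrix $W$. Suppose $g=\Phi e_i$ is nonzero and $\|(I-W)g\|\le1$. Put $f_0=\Phi g/\|g\|^2$, and let $f$ be obtained from $f_0$ by setting its entries on $B$ equal to $1$. Then*
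$$\|f-f_0\|\le\|f-f_0\|_1\le\frac2{w^2\|g\|}.$$

*Proof:* By transitivity, $\|\Phi e_j\|=\|g\|$ for all $j$. Hence $f_0(j)=\langle\Phi e_j,g\rangle/\|g\|^2\le1$. Also $(W^2)_{ij}\ge w^2$ for $j\in B$. Therefore
$$w^2\|f-f_0\|_1\le\sum_j(W^2)_{ij}(1-f_0(j))=\frac{g^T(I+W)(I-W)g}{\|g\|^2}\le\frac2{\|g\|}.\qquad\square$$

*Part (i).* The observable statistic $\sum_{s\le t}S_i(s)$ has the coefficient array
$$z_s=\sum_{j=1}^{t-s+1}W^je_i,\qquad1\le s\le t.$$
We have $\langle z,\mathbf 1_t\rangle=t(t+1)/2$. Since $0\le z_s\le g_t$ entrywise, $\|z\|^2\le t\|g_t\|^2$. As $z\in\mathcal K_t^\perp$, (13) gives
$$N\tau(t)\ge\frac{t(t+1)^2}{4\|g_t\|^2},$$
and the lower bound follows from (4).

For the upper bound, apply Lemma 4 with $\Phi=\sum_{s=0}^tW^s$, so that $g=g_t$. Here $\|\Phi\|\le t+1$ and $\|(I-W)\Phi\|\le1$. Consequently
$$\|f\|+(t-1)\|(I-W)f\|\le\frac{2t+2t/w^2}{\|g_t\|}\le\frac{3t}{w^2\|g_t\|}.$$
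The array $\psi_s=s(\mathbf 1-f)$ is hidden, and $\mathbf 1-(\partial\psi)_s=f+(s-1)(I-W)f$. By (12),
$$N\tau(t)\le\frac{9t^3}{w^4\|g_t\|^2}.$$
Now apply (4) again.

*Part (ii).* Enlarging the view cannot increase $D$. By transitivity, $Q_i$ equals its average over $i$, which is at most $Q_*$. Corollary 1 therefore gives $D\le\sqrt{Q_*}$.

For the lower bound, apply Lemma 4 with $\Phi$ the pseudoinverse of $I-W$. Then $(I-W)g=e_i-\mathbf 1/N$ has norm at most one, and $\|g\|^2=Q_*/N\ge1/2$. Moreover,
$$f_0\perp\mathbf 1,\qquad\|f_0\|\le\frac{t_{\rm rel}}{\|g\|}\le\sqrt N,\qquad\|(I-W)f_0\|=\frac1{\|g\|}.$$
So the vector $v=\mathbf 1-f\in\mathcal V^\perp$ satisfies
$$\mathbf 1^Tv\ge N-\frac3{w^2}\ge\frac N2,\qquad\|v\|\le\|\mathbf 1-f_0\|\le\sqrt{2N},\qquad\|(I-W)v\|\le\frac9{4w^2}\sqrt{\frac N{Q_*}}.$$
Since $\sqrt2+9/16<2$, Lemma 2 gives
$$D(t)\ge\tfrac1{16}\min\big\{t,\ w^2\sqrt{Q_*}/4\big\}. \tag{17}$$
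Together with (5), this proves (ii).

*Part (iii).* Theorem 1 gives $n_{\mathcal V}-\mathcal M\le D+1\le2\sqrt{Q_*}$.

Since $p$ is nondecreasing, part (i) gives $\tau(t)\ge2^{-9}t\mathcal M/t_{\mathcal M}$ for $t\ge t_{\mathcal M}$. The test (16) therefore has $T\le t_{\mathcal M}+2^9t_{\mathcal M}\theta/\mathcal M$, and so $n_{\mathcal V}\le513\,t_{\mathcal M}$. These two estimates and (5) give the upper bound in (9).

For the lower bound, let $c=w^4/144$ and $t=\lfloor c(t_{\mathcal M}-1)\rfloor$. Part (i) and the minimality of $t_{\mathcal M}$ give $\tau(t)\le\mathcal M/4$; this is trivial if $t=0$. Also $t+1\ge ct_{\mathcal M}/2$. By (14) and (17),
$$n_{\mathcal V}-\mathcal M\ge\tfrac7{256}\min\big\{ct_{\mathcal M}/2,\ w^2\sqrt{Q_*}/4\big\}.$$
An application of (5) completes the proof. □

### E. Proof of Theorem 4

The idea is that $Y$ becomes an exact log-likelihood ratio once suitable independent noise is added. The noise is used only in the analysis.

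*Step 1: the comparison process.* By (2), $NS_i(t)=S_c(t)+\Xi(t)$, where
$$\Xi(t)=N\sum_{k\ge2}\phi_k(i)\sum_{s\le t}\lambda_k^{t-s+1}\phi_k^T\eta(s).$$
Under either hypothesis, the variables $\phi_k^T\eta(s)$ with $k\ge2$ are independent $N(0,2m)$ and are independent of $S_c$. Convolution with $(\lambda^j)_{j\ge1}$ has $\ell^2$ operator norm at most $|\lambda|/(1-|\lambda|)$. Hence $\operatorname{Cov}(\Xi)\preceq2Nmq\,I$.

Let $\Xi'$ be a centered Gaussian sequence, independent of the data, with covariance $2Nmq\,I-\operatorname{Cov}(\Xi)$. Then $U=NS_i+\Xi'$ is the random walk $S_c$ observed in independent white noise of variance $2Nmq$.

Let $L$ be the output of (10) when $NS_i$ is replaced by $U$. By linearity, $L=Y+Y'$, where $Y'$ is centered, Gaussian and independent of the data.

Let $P_*$ be the law under which $\eta$ has mean zero and unchanged covariance. Under $P_*$, (10) is the Kalman recursion, so
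$$S_c(t)\mid U(1),\dots,U(t)\ \sim\ N\big(L(t),\,2Nm\,a_t\big). \tag{18}$$
Up to time $t$, the densities of $P_1$ and $P_0$ with respect to $P_*$ are $\exp(\pm S_c(t)/2-Nmt/4)$. By (18), the ratio of their conditional expectations given $U(1),\dots,U(t)$ is $e^{L(t)}$.

Thus $L(t)$ is the log-likelihood ratio of $U(1),\dots,U(t)$. By (18), its variance is $2x_t$, where $x_t=Nm(t-a_t)$. Being a Gaussian log-likelihood ratio, it has mean $x_t$ under $P_1$.

*Step 2: the error probabilities.* Put $h=\log(2/\alpha)$. On $\{\delta=1\}$ we have $Y(T)\ge h$. Given the data, $Y'(T)\ge0$ with probability at least $1/2$. The maximal inequality for the $P_0$-martingale $e^{L}$ gives
$$P_0(\delta=1)\le2P_0\Big(\sup_tL(t)\ge h\Big)\le2e^{-h}=\alpha.$$
The bound on the other error probability is symmetric.

*Step 3: the expected sample size.* Induction in (10) shows that $a_t\le\sqrt q$. The two terms of $S_c-L=(S_c-Y)-Y'$ are independent, so (18) gives
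$$\operatorname{Var}Y'(t)\le2Nm\sqrt q=:\omega^2.$$
Under $P_1$, therefore, $Y(t)$ is Gaussian with mean $x_t$ and standard deviation $\sigma_t\in[\sqrt{2x_t}-\omega,\sqrt{2x_t}]$. With a single standard normal variable $\zeta$,
$$E_1T\le\sum_{t\ge0}P_1(Y(t)<h)=E\,\big|\{t\ge0:x_t+\sigma_t\zeta<h\}\big|.$$

Every $t$ in this set satisfies $x_t+\sqrt{2x_t}\,\zeta<h'$, where $h'=h+\omega\zeta^+$. Solving the quadratic inequality in $\sqrt{x_t}$ gives
$$x_t\le h'+\zeta^2-\zeta\sqrt{\zeta^2+2h'}\le h'+\zeta^2-\zeta\sqrt{\zeta^2+2h}=:G.$$
Since $t\le\sqrt q+x_t/(Nm)$, the set has at most $1+\sqrt q+G/(Nm)$ elements.

The last term of $G$ is odd in $\zeta$, so $EG=h+1+\omega/\sqrt{2\pi}$. This gives (11). The symmetric argument shows that $T$ is also finite under $P_0$. □

## VI. Conclusions

The messages of the CISPRT can support much faster decisions than its stopping rule makes. Their optimal use leaves a limiting delay given, to within one step, by (6). On lazy transitive networks with weights bounded below, this delay is comparable to the intersection time of two random walks. On bounded-degree expanders it has order $\sqrt N$, which a scalar filter attains without extra communication.

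Three questions remain. First, the exact limit of $n_{\mathcal V}-\mathcal M$ within $[D,D+1]$ requires an overshoot analysis. Second, (6) holds on every network, but we have a random walk interpretation only in the transitive case. Third, our lower bounds concern Gaussian data and the recursion (2), and it would be interesting to know which other observation models and protocols share the $\sqrt N$ barrier.

## References

[1] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, no. 2, pp. 117–186, 1945.

[2] A. K. Sahu and S. Kar, "Distributed sequential detection for Gaussian shift-in-mean hypothesis testing," *IEEE Trans. Signal Process.*, vol. 64, no. 1, pp. 89–103, 2016.

[3] P. Braca, S. Marano, V. Matta, and P. Willett, "Asymptotic optimality of running consensus in testing binary hypotheses," *IEEE Trans. Signal Process.*, vol. 58, no. 2, pp. 814–825, 2010.

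[4] K. Liu and Y. Mei, "Improved performance properties of the CISPRT algorithm for distributed sequential detection," manuscript, 2019.

[5] S. Li and X. Wang, "Fully distributed sequential hypothesis testing: Algorithms and asymptotic analyses," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, pp. 2742–2758, 2018. See also arXiv:1606.04203.

[6] B. Huang and I-H. Wang, "On the price of decentralization in decentralized detection," arXiv:2409.00728, 2024.

[7] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[8] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. American Control Conference*, 2007.

[9] A. Koskela and T. Kulkarni, "Differential privacy of decentralized learning: Centralized rate conditions and nearly tight guarantees," arXiv:2505.19969.

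[10] Y. Peres, T. Sauerwald, P. Sousi, and A. Stauffer, "Intersection and mixing times for reversible chains," *Electron. J. Probab.*, vol. 22, 2017. arXiv:1412.8458.

[11] J. F. Muth, "Optimal properties of exponentially weighted forecasts," *J. Amer. Statist. Assoc.*, vol. 55, pp. 299–306, 1960.

[12] R. Bhatia, *Positive Definite Matrices*. Princeton University Press, 2007.

[13] D. Siegmund, *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.
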